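# Inapproximability of the rent-recoverable robust spanning tree problem with a bounded number of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the Rent-Recoverable Robust spanning tree problem with rental factor $\alpha$, inflation factor $\beta$ and a constant number $K$ of scenarios. Kasperski, Kurpisz and Zieliński showed that it is weakly NP-hard, and their results give a ratio arbitrarily close to $1/\alpha$ by ignoring recovery altogether. We prove that this ratio is the best possible in terms of $\alpha$ alone: approximation within $(1-\varepsilon)/\alpha$ is NP-hard once $K$ and $\alpha\beta$ both exceed a polynomial in $1/\varepsilon$. For every fixed $K\ge 2$ and all $\alpha,\beta$, we show that the best achievable ratio is $1+\Theta(\min\{1/\alpha-1,\alpha+\beta\})$, unless P=NP. In particular, the problem is strongly NP-hard for two scenarios.

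## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph, possibly with parallel edges, and let $\Phi$ be the family of its spanning trees. The edge costs are uncertain and are described by a list of *scenarios* $\mathscr S_D=\{S_1,\dots,S_K\}$. Scenario $S$ gives edge $e$ a cost $c^S_e\ge0$, and we write $C^S(A)=\sum_{e\in A}c^S_e$ for $A\subseteq E$. The classical robust problem, ROB MINIMUM SPANNING TREE, asks for a tree $X$ that minimizes $\max_{S}C^S(X)$.

In the *Rent-Recoverable Robust* model, a tree $X$ is rented before the scenario is known and a tree $Y$ is implemented afterwards. For a *rental factor* $\alpha\in(0,1)$ and an *inflation factor* $\beta\ge0$, the total cost of $X$ under $S$ is

$$F^S(X)=\alpha C^S(X)+\min_{Y\in\Phi}\{(1-\alpha)C^S(Y)+(\alpha+\beta)C^S(Y\setminus X)\}.\tag{1}$$

This leads to the following problem:

$$\text{RENT-RR MINIMUM SPANNING TREE}:\quad OPT_{Rent}=\min_{X\in\Phi}\max_{S\in\mathscr S_D}F^S(X).\tag{2}$$

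We consider the *bounded case*, in which $K$ is a constant. The factors $\alpha$ and $\beta$ are fixed rationals, unless stated otherwise. Throughout the paper we put

$$a=1-\alpha,\qquad b=\alpha+\beta,\qquad \mu=\Big(\frac{\alpha}{a}+\frac1b\Big)^{-1}.\tag{3}$$

Thus $\mu$ is within a factor of two of $\min\{1/\alpha-1,\alpha+\beta\}$.

The model is due to Büsing [5], who studied shortest paths. Kasperski, Kurpisz and Zieliński [9] extended it to general combinatorial problems. They proved that (2) is weakly NP-hard in the bounded case, while their inapproximability result requires an unbounded $K$. They also proved that a $\gamma$-approximate solution of the robust problem is a $\min\{\gamma+1+\beta,\gamma/\alpha\}$-approximate solution of its Rent-RR version.

In the bounded case ROB MINIMUM SPANNING TREE has an FPTAS [1, 11]. Hence $\gamma$ can be taken arbitrarily close to 1, and the reduction from the robust problem used in [9] cannot exclude an FPTAS for (2). We are not aware of any later lower bound for the bounded case of (2). Related work concerns other two-stage models. The $k$-distance recoverable spanning tree problem with interval costs is polynomially solvable [8]. The two-stage stochastic maximum weight forest problem is polynomially solvable for two scenarios and has no PTAS for three, unless P=NP [13].

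In this paper we determine how far the bounds of [9] can be improved for spanning trees. Let $\rho_K(\alpha,\beta)$ be the infimum of the ratios achievable for (2) in polynomial time with $K$ scenarios. Assuming P$\neq$NP, we show that

$$1+c_0\mu\le\rho_K(\alpha,\beta)\le1+\mu\qquad\text{for all }K\ge2,\ \alpha,\ \beta,\tag{4}$$

$$(1-\varepsilon)/\alpha\le\rho_K(\alpha,\beta)<1/\alpha\qquad\text{if }\min\{K,\alpha\beta\}\ge\varepsilon^{-c_1},\tag{5}$$

where $\varepsilon\in(0,1/2]$ and $c_0,c_1>0$ are absolute constants. By (5), the factor $1/\alpha$ in the guarantee of [9] cannot be replaced by any smaller function of $\alpha$, even for spanning trees in the bounded case. We do not determine the exact ratio for small $K$ or moderate $\alpha\beta$. There, (4) gives its excess over 1 only up to a constant factor.

## 2 Rent-RR spanning tree problem with two scenarios

In this section we give the reduction behind both lower bounds and apply it with $K=2$. It starts from the following problem, which we call COLORED PACKING. An instance consists of:

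- a multigraph $H$ with node set $W$, and a set $Z\subseteq W$ of *sinks* that meets every component of $H$;
- a set of *sources* $A_j\subseteq W$ for each *color* $j\in[K]$;
- a list $J_z\subseteq[K]$ of exactly $T\ge2$ colors for each sink $z$.

We require that, for some $n\ge 1$, every color has exactly $n$ sources and occurs in exactly $n$ lists. Hence $T|Z|=Kn$.

A *packing* consists of a set $Z'\subseteq Z$ and pairwise disjoint node sets $U_z$, $z\in Z'$, where $U_z$ contains $z$ and induces a connected subgraph. Its *value* is the number of pairs $(z,j)$ such that $z\in Z'$, $j\in J_z$ and $U_z\cap A_j\ne\emptyset$. A packing of value $Kn$ is *perfect*.

**Proposition 1.** *Given an instance of* COLORED PACKING *with $|W|\le\nu Kn$, one can construct in polynomial time an instance of* (2) *with $K$ scenarios and a number $B$ such that*

$$0<B\le(1+\nu)\,an\Big(\frac{K}{K-1}\cdot\frac\alpha a+\frac{2K}b\Big)\tag{6}$$

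*and the following hold:*

*(i) if a perfect packing exists, then $OPT_{Rent}\le B$;*

*(ii) if every packing has value at most $(1-\theta)Kn$, where $\theta\in[0,1]$, then $OPT_{Rent}\ge B+(1-1/T)\,\theta an$.*

*Proof.* We obtain $G$ from $H$ by adding a root $r$ and joining each sink $z$ to $r$ by a new path of $T$ edges, called the *tail* of $z$. The edges of this tail receive the $T$ colors of $J_z$, one each. A spanning tree omits at most one edge of a tail, so the other $T-1$ must be rented whether or not they can be replaced later. For each color $j$ and each $v\in A_j$ we also add an edge $\{v,r\}$, called a *shortcut* of color $j$. Such scenario-specific edges to a root are also used in [9].

Every spanning tree of $G$ has $N=|W|+(T-1)|Z|$ edges, and $n\le N\le(1+\nu)Kn$. Set

$$\ell=\frac{2a}{b},\qquad u=\ell+\frac{\alpha}{K-1},\qquad B=u(N-an),\qquad M=\frac{uN+n}{\alpha}.$$

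Since $0<B\le uN$, the bound (6) holds. The costs under $S_j$ are as follows.

| Edge | Cost under $S_j$ |
|---|---|
| edge of $H$ | $u$ |
| tail edge of color $j$ | $u+1$ |
| any other tail edge | $\ell$ |
| shortcut of color $j$ | $0$ |
| any other shortcut | $M$ |

We will use the identity $(u+1)+(K-1)\ell=Ku+a$ and the following form of (1):

$$F^S(X)=C^S(X)-\max_{Y\in\Phi}\{aC^S(X\setminus Y)-(a+b)C^S(Y\setminus X)\}.\tag{7}$$

(i) Take all the tails and a spanning tree of each set $U_z$ of a perfect packing. These edges form a tree, which we extend to a spanning tree $X$ of $G$ using edges of $H$. For each $j$ we have $C^{S_j}(X)=(N-Kn)u+n(Ku+a)=Nu+an$.

For each of the $n$ sinks $z$ with $j\in J_z$, replace the edge of color $j$ in the tail of $z$ by a shortcut of color $j$ at a node of $U_z\cap A_j$. The replacements take place in different branches of $X$ at $r$, so the result is a spanning tree. By (7), $F^{S_j}(X)\le Nu+an-an(u+1)=B$.

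(ii) Let $X\in\Phi$. If $X$ contains a shortcut, then under some scenario its rent alone is at least $\alpha M\ge B+an$. So assume that it contains none.

Let $Z'$ be the set of sinks whose tails lie entirely in $X$. Each of the other $k=|Z\setminus Z'|$ tails misses exactly one edge. For $z\in Z'$, let $U_z$ be the component of $z$ in the forest formed on $W$ by the edges of $X$ that belong to $H$. These sets are disjoint because $X$ is acyclic, so they form a packing. Let $v_j$ be the contribution of color $j$ to its value $v=\sum_j v_j$.

We claim that the maximum in (7) under $S_j$ is at most $a(un+v_j)$. Fix $Y\in\Phi$. By the exchange theorem of Brualdi [4], there is a bijection $\varphi:X\setminus Y\to Y\setminus X$ such that every $X-e+\varphi(e)$ is a spanning tree. The expression maximized in (7) is the sum of the terms $ac^{S_j}_e-(a+b)c^{S_j}_{\varphi(e)}$.

If $\varphi(e)$ is not a shortcut of color $j$, then it costs at least $\ell$, while $e$ costs at most $u+1\le\ell+2$. The term is then at most $2a-b\ell=0$.

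There are at most $n$ other terms. Each of them is at most $au$, unless $e$ is the edge of color $j$ in the tail of some sink $z$, in which case it equals $a(u+1)$. In that case $e$ lies on the path of $X$ from a node of $A_j$ to $r$. This path runs in $H$ until it reaches $z$ and then follows the whole tail. Hence $z\in Z'$ and $U_z\cap A_j\neq\emptyset$. Different edges $e$ give different sinks $z$, so this case occurs at most $v_j$ times. The claim follows.

The tree $X$ has $Kn-k$ tail edges. Summing (7) over all scenarios, we get

$$\sum_{j=1}^K F^{S_j}(X)\ge KuN+a(Kn-k)-a(Kun+v)=KB+a(Kn-v-k).$$

Since $v\le T|Z'|=Kn-Tk$, we have $k\le(Kn-v)/T$. Therefore $Kn-v-k\ge(1-1/T)\theta Kn$, and dividing by $K$ proves (ii). □

We now use the following form of the PCP theorem [7]. A *3SAT-5 formula* has three distinct variables in each clause and exactly five occurrences of each variable. There is a constant $\delta_0>0$ such that it is NP-hard to distinguish satisfiable 3SAT-5 formulas from those in which every assignment violates at least a fraction $\delta_0$ of the clauses.

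**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for all $\alpha\in(0,1)$, $\beta\ge0$ and $K\ge2$,* RENT-RR MINIMUM SPANNING TREE *with $K$ scenarios is strongly NP-hard and is not approximable within $1+c_0\mu$, unless P=NP.*

*Proof.* It suffices to consider $K=2$, since adding the dominated scenarios $S_1/2,S_1/3,\dots$ does not change the objective.

We adapt the variable gadget of Even, Itai and Shamir [6]. Given a 3SAT-5 formula with $m$ clauses, create a node for each occurrence of a literal. For each variable $x$, add *terminals* $s_x,t_x$ and join them by two paths. The inner nodes of one path are the occurrences of $x$, and those of the other are the occurrences of $\neg x$. For each clause $c$, add terminals $s_c,t_c$, both adjacent to the three occurrences in $c$.

The sinks are all the nodes $t_x$ and $t_c$, each with the list $\{1,2\}$. The set $A_1$ consists of all $s_x$ and all $t_c$, and $A_2$ consists of all $t_x$ and all $s_c$. Thus $K=T=2$, $n=8m/5$ and $|W|=2n+3m\le4n$, so we can take $\nu=2$.

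Suppose that the formula has a satisfying assignment. Let $U_{t_x}$ be the path of the false literal of $x$. Let $U_{t_c}$ consist of $s_c$, $t_c$ and the occurrence of one true literal in $c$. This packing is perfect.

Conversely, consider a packing of value $2n-d$. Call a sink *full* if it contributes 2 to the value. At most $d$ sinks are not full. The set of a full sink contains at least two of the $2n$ terminals, so at most $2d$ of these sets contain more than two. At most $d$ of them contain a second sink, because that sink cannot be full. Call a sink *clean* if it is full and its set contains exactly two terminals and no other sink. Then at most $4d$ sinks are not clean.

If $t_x$ is clean, then the second terminal in $U_{t_x}$ belongs to $A_1$ and is not a sink. So $U_{t_x}$ contains no clause terminal. Being connected, it stays within the two paths of $x$ and contains one of them entirely. We make the literal of this path false. The remaining variables are set arbitrarily.

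Suppose that $t_c$ and the sinks of the three variables of $c$ are clean. The set $U_{t_c}$ contains a neighbor of $t_c$. By disjointness, this neighbor is the occurrence of a true literal, so $c$ is satisfied. Each sink that is not clean affects at most five clauses, and hence at most $20d$ clauses are violated.

For a no-instance we obtain $d\ge\delta_0m/20=\delta_0n/32$. So Proposition 1 applies with $\theta=\delta_0/64$, and the ratio between the two cases is at least

$$1+\frac{\theta/2}{3(2\alpha/a+4/b)}\ge1+\frac{\theta}{24}\,\mu.$$

Any positive $c_0<\theta/24$ will do. After multiplication by a constant depending on $\alpha$ and $\beta$, all costs are integers of size $O(m)$, which gives strong NP-hardness. □

## 3 Rent-RR spanning tree problem with a larger constant number of scenarios

In this section we prove the lower bound in (5). We need instances of COLORED PACKING with long tails and with $\theta$ close to 1. They come from a disjoint paths problem in which a source may be joined to any sink of its own *type*, and the number of types is constant.

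We start from LABEL COVER. An instance is a bipartite graph in which every edge has a nonempty list of accepted pairs of labels for its endpoints. A labeling of the nodes *satisfies* an edge if it gives the endpoints an accepted pair. Raz's parallel repetition theorem [12], applied to 3SAT-5 as in [7], gives the following. For every $\delta\in(0,1/2]$ there is an integer $D\le\delta^{-O(1)}$ such that it is NP-hard to decide whether all edges can be satisfied or at most a fraction $\delta$ of them, even if all degrees and list sizes are at most $D$.

The next proof uses the method of Andrews and Zhang [3] and Andrews et al. [2], in which random connections force most unintended paths to be long. Here the randomness is confined to an object of constant size, so the reduction is deterministic.

**Proposition 2.** *For every $\delta\in(0,1/2]$ there is an integer $L\le\delta^{-O(1)}$ with the following property. Suppose we are given a multigraph $H_0$ with at most $Ln$ nodes and $n$ pairs $(s_i,t_i)$ formed by $2n$ distinct nodes. Every component of $H_0$ contains some $t_i$, and every pair has one of $2^L$ types. Then it is NP-hard to distinguish the following cases:*

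*(a) there are $n$ node-disjoint paths joining $s_i$ to $t_i$, $i\in[n]$;*

*(b) every family of node-disjoint paths, each joining some $s_i$ to some $t_{i'}$ of the same type, has at most $4\delta n$ members.*

*Proof.* Consider an instance of LABEL COVER with parameters $\delta$ and $D$. An *option* of an edge $g$ is $g$ together with one of its accepted pairs. Two options of different edges are in *conflict* if they give different labels to a common endpoint. Each edge takes part in at most $2D^3$ conflicts. So we can greedily divide the conflicts into $4D^3$ classes in such a way that two conflicts involving a common edge are in different classes. Set

$$\eta=\delta/D,\quad R=\lceil2/\eta^2\rceil,\quad\Delta=2D^3R,\quad\Lambda=\lceil\Delta/\delta\rceil,\quad L=\Delta\Lambda .$$

*Permutations.* We need an integer $Q$ and permutations $\pi_{h,k}$ of $[Q]$, for $h\in[4D^3]$ and $k\in[R]$, with two properties. A word in the symbols $\pi_{h,k}^{\pm1}$ is called *reduced* if no symbol stands next to its inverse.

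(P1) For every $h$ and all $U,U'\subseteq[Q]$ of size at least $\eta Q$, there is a $k$ such that $\pi_{h,k}(U)\cap U'\ne\emptyset$.

(P2) At most $\delta Q$ points of $[Q]$ are fixed by some nonempty reduced word of length at most $\Lambda$.

Choose the permutations independently and uniformly at random. For given $h,U,U'$, property (P1) fails with probability at most $(1-\eta)^{\eta QR}\le e^{-2Q}$. Hence it fails somewhere with probability at most $4D^34^Qe^{-2Q}$, which tends to 0 as $Q$ grows.

For (P2), apply a reduced word to a point one symbol at a time, revealing values of the permutations only when needed. As long as the visited points are distinct, the next value has not been revealed, because the word is reduced. It is uniform over at least $Q-\Lambda$ points. So the probability of ever revisiting a point is at most $\Lambda^2/(Q-\Lambda)$. The number of words does not depend on $Q$, and hence the expected number of points counted in (P2) stays bounded as $Q$ grows. By Markov's inequality, (P2) also fails with probability tending to 0.

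Suitable permutations therefore exist. They depend only on $\delta$, and we fix them as a part of the reduction.

*Construction.* For each edge $g$ and each $x\in[Q]$, create a pair $(s_i,t_i)$ with index $i=(g,x)$. For each option $o$ of $g$, this pair will have a *route* named $(o,x)$.

Order the two options of each conflict arbitrarily. For each conflict $(o,o')$ of class $h$, each $k\in[R]$ and each $x\in[Q]$, create a node called a *junction*. Assign it to the two routes $(o,x)$ and $(o',\pi_{h,k}(x))$.

A route of pair $i$ is a path from $s_i$ to $t_i$ whose inner nodes are its junctions, in any order. Every route has its own edges, and $H_0$ is the union of all routes. The routes of one pair are internally disjoint, and every component of $H_0$ contains some $t_i$.

Let $\Gamma$ be the multigraph whose nodes are the pairs and whose edges are the junctions. A junction joins the two pairs that own its routes. The degrees in $\Gamma$ are at most $\Delta$, so $H_0$ has at most $(2+\Delta/2)n\le\Delta n$ nodes. Assign the types greedily so that distinct pairs at distance at most $\Lambda$ in $\Gamma$ have different types. This needs at most $(\Delta+1)^\Lambda\le2^L$ types.

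By the choice of the classes, the edges at any node of $\Gamma$ have different indices $(h,k)$. A cycle through $(g,x)$, including one of length two, therefore spells a reduced word that fixes $x$. By (P2), at most $\delta n$ pairs lie on a cycle of length at most $\Lambda$. We call these pairs *bad*.

*Case (a).* Suppose that a labeling satisfies all edges. It selects one option $o_g$ of each edge $g$, and no two of them are in conflict. The routes $(o_g,x)$ are then disjoint.

*Case (b).* Suppose that every labeling satisfies at most a fraction $\delta$ of the edges, and consider a family of paths as in (b). At most $\Delta n/\Lambda\le\delta n$ of them have more than $\Lambda$ nodes, and at most $\delta n$ start at a bad pair.

Take any other path of the family, say from $s_i$ to $t_{i'}$. Each of its edges is owned by a pair, the first by $i$ and the last by $i'$. The owner can change only at a junction, and no junction is visited twice. The changes of owner thus form a walk in $\Gamma$ from $i$ to $i'$ that has length at most $\Lambda$ and repeats no edge. Since the types agree, $i=i'$. If the walk had positive length, it would contain a cycle through $i$, and $i$ would be bad. So the path uses only edges owned by $i$, which means that it is a route.

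It remains to count the routes in the family. Call an option *popular* if at least $\eta Q$ of its routes are in the family. By (P1) and disjointness, no two popular options are in conflict. Choosing one popular option of each edge that has one, we obtain a labeling that satisfies all these edges. They therefore form at most a fraction $\delta$ of all edges, and each contributes at most $Q$ routes. Every other edge contributes at most $D\eta Q=\delta Q$ routes. Hence the family has at most $2\delta n$ routes, and at most $4\delta n$ paths in total. □

The number of types is exponential in $L$. To keep the number of scenarios polynomial in $1/\varepsilon$, we represent the types by nearly disjoint lists of colors, using the polynomial designs of Nisan and Wigderson [10].

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$ there is an integer $K\le\varepsilon^{-O(1)}$ such that, for all $\alpha\in(0,1)$ and $\beta\ge0$,* RENT-RR MINIMUM SPANNING TREE *with $K$ scenarios is not approximable within*

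$$1+(1-\varepsilon)\Big(\frac\alpha a+\frac{2K}b\Big)^{-1},\tag{8}$$

*unless P=NP.*

*Proof.* Apply Proposition 2 with $\delta=\varepsilon/9$. Let $p$ be the smallest prime with $p\ge L/\delta$, so that $p=O(L/\delta)$. Put $T=p$ and $K=p^2$, and identify the colors with $\mathbb F_p\times\mathbb F_p$. Represent the $2^L$ types by distinct polynomials over $\mathbb F_p$ of degree less than $L$. Let $f_i$ be the polynomial of pair $i$.

The graph $H$ consists of $p$ disjoint copies of $H_0$, indexed by $y\in\mathbb F_p$. In copy $y$, the node $t_i$ is a sink with the list

$$\{(x,f_i(x)+y):x\in\mathbb F_p\},$$

and $s_i$ is a source of exactly these colors. Every color occurs in exactly one copy of each pair. So it has $n$ sources and belongs to $n$ lists. Furthermore, $|W|\le pLn\le\delta Kn$, and we can take $\nu=\delta$.

In case (a), the disjoint paths taken in all copies form a perfect packing.

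In case (b), consider any packing. Each set $U_z$ lies within one copy. In each copy, at most $4\delta n$ of the sets $U_z$ contain a source of the same type as $z$. Over all copies, these sets contribute at most $4\delta Kn$ to the value. In any other set $U_z$, each source supplies fewer than $L$ colors of $J_z$, because two distinct polynomials of degree less than $L$ agree at fewer than $L$ points. There are $pn$ source nodes and each lies in at most one set. So these sets contribute at most $Lpn\le\delta Kn$.

Proposition 1 now applies with $\theta=1-5\delta$. Each of the numbers $1-1/T$, $1/(1+\nu)$ and $(K-1)/K$ is at least $1-\delta$. The ratio between the two cases is therefore at least

$$1+(1-\delta)^3(1-5\delta)\Big(\frac\alpha a+\frac{2K}b\Big)^{-1}.$$

This exceeds (8), since $(1-\delta)^3(1-5\delta)\ge1-8\delta>1-\varepsilon$. □

**Theorem 3.** *There is an absolute constant $c_1$ such that the following holds for every $\varepsilon\in(0,1/2]$. If $K\ge\varepsilon^{-c_1}$ and $\alpha\beta\ge\varepsilon^{-c_1}$, then* RENT-RR MINIMUM SPANNING TREE *with $K$ scenarios is not approximable within $1+(1-\varepsilon)(1/\alpha-1)$, and hence within $(1-\varepsilon)/\alpha$, unless P=NP.*

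*Proof.* Let $K_0$ be the number of scenarios given by Theorem 2 for $\varepsilon/2$. Choose $c_1$ so that $\varepsilon^{-c_1}\ge4K_0/\varepsilon$ for all $\varepsilon\in(0,1/2]$. Then $K\ge K_0$, and we pad the instance with dominated scenarios. Moreover, $2K_0/b\le2K_0/\beta\le(\varepsilon/2)\,\alpha/a$. So the bound of Theorem 2 is at least

$$1+\frac{1-\varepsilon/2}{1+\varepsilon/2}\cdot\frac a\alpha\ \ge\ 1+(1-\varepsilon)\Big(\frac1\alpha-1\Big).\qquad\square$$

## 4 Approximation of Rent-RR problems

In this section we turn to positive results. The first gives the upper bounds in (4) and (5), since $1+\mu<1/\alpha$. It uses the estimates of [5, 9], applied to each scenario separately.

We need the following theorem of Papadimitriou and Yannakakis [11]. For a constant $K$, one can compute a set $\Psi\subseteq\Phi$ in time polynomial in the input size and $1/\varepsilon$, such that for every $X^*\in\Phi$ some $X\in\Psi$ satisfies $C^S(X)\le(1+\varepsilon)C^S(X^*)$ for all $S\in\mathscr S_D$.

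**Theorem 4.** *For the bounded case,* RENT-RR MINIMUM SPANNING TREE *is approximable within $(1+\varepsilon)(1+\mu)$ for any $\varepsilon>0$.*

*Proof.* The value $F^S(X)$ is found by one minimum spanning tree computation, so we can return the best member of $\Psi$. Let $X^*$ be optimal for (2), and let $X\in\Psi$ correspond to $X^*$ as above.

Fix $S$, and write $x=C^S(X^*)$ and $y=\min_{Y\in\Phi}C^S(Y)$. By (1), $OPT_{Rent}\ge\alpha x+ay$. Implementing either $X$ itself or a cheapest tree under $S$ gives

$$F^S(X)\le(1+\varepsilon)\,x,\qquad F^S(X)\le(1+\varepsilon)\big(\alpha x+(a+b)y\big).$$

Averaging these bounds with weights $\alpha b/(\alpha b+a)$ and $a/(\alpha b+a)$, we get

$$F^S(X)\le(1+\varepsilon)\frac{a+b}{\alpha b+a}(\alpha x+ay)\le(1+\varepsilon)(1+\mu)\,OPT_{Rent}.\qquad\square$$

Suppose finally that $\alpha$ and $\beta$ are a part of the input. Since $\mu$ is unbounded, Theorem 1 rules out every constant ratio for spanning trees with two scenarios, unless P=NP. Cuts behave differently, although they were the only problem shown in [9] to be strongly NP-hard in the bounded case. As in [9], RENT-RR MINIMUM S-T CUT is problem (2) in which $\Phi$ consists of all edge sets that separate $s$ from $t$, not necessarily minimal ones.

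**Theorem 5.** RENT-RR MINIMUM S-T CUT *is approximable within $K(K+1)$, even if $\alpha$ and $\beta$ are a part of the input.*

*Proof.* Put $w_e=\sum_Sc_e^S$ and $d^S_e=\min\{\alpha w_e+ac^S_e,(a+b)c^S_e\}$. Let $X_0$ be a minimum cut for $w$, and let $Y_S$ be a minimum cut for $d^S$. Let $P_S$ be the set of edges of $Y_S$ at which the first term attains the minimum in $d^S_e$. We rent the cut $X=X_0\cup\bigcup_SP_S$.

Let $X^*$ be optimal, and let $Y^*_S$ be its best implementation under $S$. Then $\alpha w(X_0)\le\alpha w(X^*)\le K\cdot OPT_{Rent}$. Also, for every $S$,

$$d^S(Y_S)\le d^S(Y_S^*)\le\alpha w(X^*)+aC^S(Y^*_S)+bC^S(Y^*_S\setminus X^*)\le\sum_{S'}F^{S'}(X^*)\le K\cdot OPT_{Rent}.$$

Implementing $Y_S$ under $S$ gives $F^S(X)\le\alpha w(X_0)+\sum_{S'}d^{S'}(Y_{S'})\le K(K+1)\,OPT_{Rent}$. □
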